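\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,float,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{theorem*}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Streaming Quantile Kaczmarz with Adversarially Placed Corruptions:\\ Constant Subsample Size and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Battaglia et al.\ proved that streaming quantile randomized Kaczmarz (QRK) converges linearly for $T$ iterations under Massart noise of rate up to about $7\%$, using $O(\log T)$ measurements per iteration. Massart noise places the corruptions independently at random. We let the adversary place them, in bursts of any length, and restrict only their total number. We give a variant of QRK in $\R^n$ with $O(n)$ memory and a constant subsample size that converges linearly over an infinite horizon. It tolerates every corrupted fraction below $1/2$ if the adversary must select a measurement before seeing its row. This covers Massart noise and is optimal. It tolerates every fraction below $0.239$ if the adversary sees the whole stream in advance. As $n\to\infty$, this is optimal among row-action methods that store $o(n)$ vectors. A simpler variant reads one measurement per iteration and tolerates every fraction below $\sqrt2-1$ in the first model, with moderate explicit constants.
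\end{abstract}

\section{Introduction}

We wish to recover $x^*\in\R^n$ from a stream of linear measurements
\begin{equation}\label{eq:model}
b_i=\ip{a_i}{x^*}+\xi_i\epsilon_i,\qquad i=1,2,\dots,
\end{equation}
where $\xi_i\in\{0,1\}$ marks a corrupted measurement and the error $\epsilon_i$ is arbitrary. Without corruption, the randomized Kaczmarz method \cite{SV} solves the problem at a linear rate by projecting onto one hyperplane at a time. A single corrupted hyperplane can undo all of its progress.

The quantile randomized Kaczmarz method (QRK) of Haddock, Needell, Rebrova and Swartworth \cite{HNRS} skips a projection when its residual exceeds a quantile of $D$ sampled residuals. The first analyses \cite{HNRS,St} used all rows of a fixed system to compute this quantile. Cai, Chen, Ma and Wu \cite{CCMW} showed that, for a small corruption level $\beta$, a subsample size of order $\log T/\log(1/\beta)$ is necessary and sufficient for $T$ iterations. Battaglia, Cai, Chen, Ma, Needell and Wu \cite{BCCMNW} then obtained explicit constants for streams with Massart noise, where the $\xi_i$ are independent Bernoulli$(\beta)$ variables.

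\begin{theorem*}[{\cite[Theorem 1, Propositions 1--2]{BCCMNW}}, abridged]
Let the rows be uniform on the sphere, and let the Massart rate satisfy $\beta<\beta^*(q)$, where $q$ is the quantile level. There are $c,C>0$ such that streaming QRK with $D\ge C\log(T/\delta_f)$ satisfies
\[
\E\big[\|x_T-x^*\|^2\mathbf 1_{\Omega}\big]\le(1-c/n)^T\|x_0-x^*\|^2
\]
for an event $\Omega$ of probability at least $1-\delta_f$. For large $n$, $\max_q\beta^*(q)\approx0.069$.
\end{theorem*}

Several related results address parts of this statement. Chen, Liu, Needell and Yuan \cite{CLNY} reach an infinite horizon for a fixed system with $m$ rows and small $\beta$. They reuse subsamples of size $O(\log m)$, so their method does not apply to a stream. For QuantileSGD, which steps along the sign of the residual, the level $0.35$ is obtained in a streaming model in \cite{HNRS}. The SGD-exp method of Jeong, Needell and Rebrova \cite{JNR} handles every Massart rate below $1/2$. It needs the horizon and a bound on $\|x^*\|$, and its error bound decays like $\exp(-cT/(n\log^2T))$.

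The guarantees of \cite{BCCMNW,JNR} depend on the corruptions being spread evenly in time. If one batch of QRK is entirely corrupted, the adversary can give all its residuals the same huge value, and the projection is accepted. If a long initial stretch is corrupted, SGD-exp uses up its summable step sizes at a wrong point. How much corruption a streaming method can tolerate when the adversary chooses the locations is raised as an open question in \cite[Section 1.2]{JNR}.

We remove the randomness of the locations, together with the logarithmic subsample and the finite horizon. The example above shows that the algorithm has to change. Our variants carry a running scale, which is corrected by comparing residuals with it. Write $K_m=\xi_1+\dots+\xi_m$. Our bounds hold for all times at once and depend on the corruption pattern only through $K_m$.

\begin{enumerate}
\item \textbf{Every level below $1/2$, with arbitrary bursts.} Suppose that the adversary decides whether to corrupt a measurement before seeing its row. Algorithm~\ref{alg:two} has subsample size $D=\eps^{-2}$. With probability $1-e^{-n}$, its error after $m$ measurements is at most a fixed initial factor times
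\[
\exp\Big(-\frac{c_\eps}{n}\big[(1-11\eps)m-2K_m\big]\Big);
\]
see Theorem~\ref{thm:half}. For every Massart rate $\beta<1/2$, the mean squared error converges linearly with no exceptional event.

\item \textbf{Every level below $0.239$, against a full adversary.} The same algorithm converges linearly when locations and values are chosen with knowledge of all past and future rows (Theorem~\ref{thm:full}). Above the constant $0.239\ldots$, row-action methods storing up to $cn$ vectors make almost no progress for exponentially many steps (Theorem~\ref{thm:lower}). This answers the question of \cite{JNR} for that class of methods.

\item \textbf{One measurement per iteration.} The simpler Algorithm~\ref{alg:one} tolerates every level below $\sqrt2-1\approx0.414$ in the first model (Theorem~\ref{thm:simple}). In the worked example of \cite{BCCMNW}, its guaranteed exponent per measurement is more than twenty times larger.
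\end{enumerate}

The constant $c_\eps$ is a high power of $\eps$. Algorithm~\ref{alg:two} therefore serves to locate the thresholds, while Algorithm~\ref{alg:one} is the one with practical constants.

Several ingredients come from earlier work. Sign updates are used in \cite{HNRS,JNR}, and multiplicative quantile tracking in \cite{YH}. Potentials that combine the error with the step size appear in the analysis of evolution strategies \cite{AAG}. Ours is built on the Busemann function of hyperbolic space, which also underlies the conformal barycenter \cite{DE} and Cauchy likelihood estimation \cite{Se}. Letting each honest answer undo one lie is a standard principle in searching with lies; see, e.g., \cite{SW}. The constant $0.239$ was found by Dwork, McSherry and Talwar \cite{DMT} as the threshold of $\ell_1$ decoding with the whole system in memory; see also \cite{KP}.

Section~\ref{sec:prelim} defines the algorithms and the corruption models. Section~\ref{sec:main} contains the theorems and proofs, Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:concl} lists what remains open.

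\section{Preliminaries}\label{sec:prelim}

The Euclidean norm is $\|\cdot\|$. We set $t_+=\max\{t,0\}$ and $\sign(0)=1$. The letter $C$ denotes absolute constants. For even $D$, the median of $D$ numbers is the $(D/2)$-th smallest. The rows are distributed as in \cite{BCCMNW}.

\begin{assumption}
The dimension is $n\ge2$, the vector $x^*$ is fixed, and $a_1,a_2,\dots$ are independent and uniform on $S^{n-1}$.
\end{assumption}

Put $g_i=\sqrt n\,a_i$, and let $Z$ be one coordinate of $g_1$. Its density is proportional to $(1-t^2/n)^{(n-3)/2}$ on $(-\sqrt n,\sqrt n)$, and $\E Z^2=1$. Let $\mu=\E|Z|$, and let $\Phi_{1/2}$ be the median of $|Z|$.

\begin{lem}[Standard estimates]\label{lem:std}\leavevmode
\begin{enumerate}
\item[(a)] $\sqrt{2/\pi}\le\mu\le1$, $\E e^{Z^2/4}\le\sqrt2$, and $\Prob(|Z|\le t)\le t$ for $t\ge0$.
\item[(b)] If $f:\R^n\to\R$ is $1$-Lipschitz, then $\E e^{\theta(f(g_1)-\E f(g_1))}\le e^{\theta^2}$ for all $\theta\in\R$.
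\item[(c)] $\log\big((1-\chi)e^{-h}+\chi e^h\big)\le h(2\chi-1)+h^2/2$ for $\chi\in[0,1]$ and $h\in\R$.
\end{enumerate}
\end{lem}

A standard normal variable factors as $G=RZ$, where $R\ge0$ is independent of $Z$ and $\E R^2=1$. With Jensen's inequality this gives the first two claims of (a). For the third, the density of $Z$ is at most $1/\sqrt{2\pi}$ when $n\ge3$, and $\Prob(|Z|\le t)=\frac2\pi\arcsin(t/\sqrt2)$ when $n=2$ and $t\le\sqrt2$. Part (b) follows by Herbst's argument from the logarithmic Sobolev inequality on the sphere \cite[Chapter 5]{BGL}, which gives the exponent $\theta^2n/(2n-2)$. Part (c) is Hoeffding's lemma. We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\delta_f$ with probability at most $\delta_f$.

\subsection{Streaming QRK with a running scale}

Both algorithms accept any $x_0\in\R^n$ and any initial scale $s_0>0$, and neither uses the horizon. The first replaces the subsampled quantile by a running estimate of the median residual.

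\begin{algorithm}[H]
\caption{Median-tracking Kaczmarz}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $s_0$, and $\gamma\in(0,1/5]$. Define $\omega$ by $\sinh\omega=\gamma/n$.
\FOR{$k=0,1,\dots$}
\STATE $r=\sqrt n\,(\ip{a_{k+1}}{x_k}-b_{k+1})/s_k$
\STATE $s_{k+1}=e^{\omega}s_k$ if $|r|>\Phi_{1/2}$, and $s_{k+1}=e^{-\omega}s_k$ otherwise
\STATE $x_{k+1}=x_k-\frac{\gamma s_{k+1}}{\mu\sqrt n}\sign(r)\,a_{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here one corrupted measurement can damage both the iterate and the scale. The second algorithm separates the two effects. A search point $x_k$ moves inside a ball around a slowly moving anchor $z_k$. If the median residual of a batch is very small, the anchor moves toward $x_k$ by an amount proportional to the margin of a majority vote. Otherwise the search point moves. The estimate of $x^*$ is $z_k$.

\begin{algorithm}[H]
\caption{Anchored quantile Kaczmarz}\label{alg:two}
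\begin{algorithmic}[1]
\REQUIRE $x_0$, $s_0$, an even integer $1/\eps\ge10$, and $\eta\in(0,\eps^8]$. Set $z_0=x_0$, $D=\eps^{-2}$, $\delta=\mu\eps^2\eta/n$.
\FOR{$k=0,1,\dots$}
\STATE Read the next $D$ measurements $(a_j,b_j)$ and set $r_j=\sqrt n\,(\ip{a_j}{x_k}-b_j)/s_k$.
\IF{the median of the $|r_j|$ is at most $\eps^3$}
\STATE \emph{Anchor update.} Set $H=2\,\#\{j:|r_j|\le\eps\}-D$, $h=\delta H$, $u=(x_k-z_k)/s_k$, and
\[
\lambda=e^{-h}+\frac{2\sinh h}{1+\|u\|^2},\qquad x_{k+1}=x_k,\qquad s_{k+1}=\frac{s_k}{\lambda},\qquad z_{k+1}=x_k-e^{-h}s_{k+1}u.
\]
\ELSE
\STATE \emph{Search update.} Set $y=x_k-\frac{\eta s_k}{\sqrt n}\sum_j\sign(r_j)a_j$. Let $x_{k+1}$ be the projection of $y$ onto the ball with center $z_k$ and radius $s_k/\eps$, and set
\[
\ell=\|y-x_{k+1}\|/s_k,\qquad z_{k+1}=z_k,\qquad s_{k+1}=e^{\eps^2\ell}s_k.
\]
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

A batch enters only through two counts and one vector sum, so the memory and the work per measurement are $O(n)$. In an anchor update $0\le H\le D$. Both updates preserve the inequality $\|x_k-z_k\|\le s_k/\eps$.

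\subsection{Corruption models}

\begin{definition}\label{def:models}
Let $D$ be the batch size, with $D=1$ for Algorithm~\ref{alg:one}.
\begin{itemize}
\item The corruption is \emph{row-blind} if there is a filtration $(\F_i)_{i\ge0}$ with three properties. The row $a_i$ is $\F_i$-measurable and independent of $\F_{i-1}$. The indicator $\xi_i$ is $\F_{i-1}$-measurable. The values $b_1,\dots,b_{kD}$ are $\F_{kD}$-measurable for every $k$.
\item The corruption is \emph{fully adversarial} if the $\xi_i$ and $\epsilon_i$ may depend in any way on $x^*$ and on the entire sequence of rows.
\end{itemize}
\end{definition}

A row-blind adversary chooses locations using $x^*$, all earlier data and the state of the algorithm. It chooses values after seeing the whole current batch. Massart noise, as defined in \cite{BCCMNW}, is the special case in which the $\xi_i$ are independent Bernoulli$(\beta)$ variables. We then place all of them in $\F_0$.

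The fully adversarial threshold is the probability of the tail that carries half of $\E|Z|$. Define $t_n$, $\beta_n$ and their Gaussian limits by
\[
\E\big[|Z|\mathbf 1_{|Z|>t_n}\big]=\frac\mu2,\quad \beta_n=\Prob(|Z|>t_n),\quad t_\infty=\sqrt{2\log2},\quad\beta_\infty=\Prob(|G|>t_\infty)=0.2390\ldots
\]

\begin{lem}\label{lem:tn}
Let $\Lambda=2t_n/\mu$. Then $2\le\Lambda\le2\pi$, $\Lambda\beta_n\le1$, $\E\big||Z|-t_n\big|=t_n(1-2\beta_n)$, and $\beta_n\ge\beta_\infty$.
\end{lem}

\begin{proof}
The definition gives $t_n\beta_n\le\mu/2\le\E Z^2/t_n$. Hence $\Lambda\beta_n\le1$ and $\Lambda\le4/\mu^2\le2\pi$. For $n\ge3$ the density of $|Z|$ is nonincreasing, so $\E[|Z|\mathbf 1_{|Z|\le\mu}]\le\mu/2$ and $t_n\ge\mu$. For $n=2$ we have $t_2=\sqrt{3/2}>\mu$. Next,
\[
\E\big||Z|-t_n\big|=t_n-\mu+2\E(|Z|-t_n)_+=t_n-2t_n\beta_n.
\]
Finally, write $G=RZ$. The event $\{|Z|>t_n\}$ carries half of $\E|G|$, and $\{|G|>t_\infty\}$ has the least probability among such events.
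\end{proof}

\section{Main Results}\label{sec:main}

All of our upper bounds use the function
\[
P_{z,s}(y)=s+\frac{\|y-z\|^2}{s}\ \ge\ 2\|y-z\|.
\]
Its value at $x^*$ is small only when the location and the scale are both accurate. Its logarithm is the Busemann function of the boundary point $x^*$, evaluated at the point $(z,s)$ of the hyperbolic upper half-space, but the proofs need no hyperbolic geometry. We write $P_0=P_{x_0,s_0}(x^*)$. We first treat row-blind corruption and then reuse the one-step bounds against the full adversary.

\subsection{Row-Blind Corruption Model}

\subsubsection{One Measurement per Iteration}

\begin{thm}\label{thm:simple}
Run Algorithm~\ref{alg:one} under row-blind corruption, and let $\delta_f\in(0,1)$. With probability at least $1-\delta_f$,
\[
\|x_m-x^*\|\le\frac{P_0}{2\delta_f}\exp\Big(-\frac\gamma n\big[(1-2\gamma)m-(1+\sqrt2)K_m\big]\Big)\qquad\text{for all }m\ge0.
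\]
Under Massart noise, $\E\|x_m-x^*\|\le\frac12P_0(1-c/n)^m$ with $c=\gamma\big(1-2\gamma-(1+\sqrt2)\beta\big)$.
\end{thm}

\begin{proof}
Let $P_k=P_{x_k,s_k}(x^*)$, $e=(x_k-x^*)/s_k$, $\rho=\|e\|$ and $g=g_{k+1}$. Write $s_{k+1}=e^{\tau\omega}s_k$ with $\tau=\pm1$. Expanding the square gives
\[
\frac{P_{k+1}}{s_k}=(1+\rho^2)\cosh\omega+\frac\gamma n\Big[\tau(1-\rho^2)-\frac2\mu\sign(r)\ip ge\Big]+\frac{\gamma^2e^{\tau\omega}}{\mu^2n}.
\]
We have $\cosh\omega\le1+\gamma^2/(4n)$ and $e^\omega/\mu^2\le e^{0.1}\pi/2\le7/4$. Therefore
\[
\frac{P_{k+1}}{P_k}\le1+\frac\gamma n(2\gamma+Y),\qquad Y=\frac{\tau(1-\rho^2)-\frac2\mu\sign(r)\ip ge}{1+\rho^2}.
\]
Condition on $\F_k$, which determines $\xi_{k+1}$. If $\xi_{k+1}=1$, then $\E Y\le(|1-\rho^2|+2\rho)/(1+\rho^2)\le\sqrt2$.

Suppose that $\xi_{k+1}=0$, so that $r=\ip ge$. If $\rho=0$, then $Y=-1$. Otherwise $\E\tau=1-2F(\Phi_{1/2}/\rho)$, where $F$ is the distribution function of $|Z|$. The function $1-F$ is log-concave on $[0,\sqrt n)$, because the density is log-concave for $n\ge3$ and $1-F$ is concave for $n=2$. Hence $F/(1-F)$ is convex. It equals $0$ at $0$ and $1$ at $\Phi_{1/2}$. It follows that $F(\Phi_{1/2}/\rho)\le1/(1+\rho)$ for $\rho\ge1$, with the reverse inequality for $\rho\le1$. In both cases $(1-\rho^2)\E\tau\le-(1-\rho)^2$, and so
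\[
\E Y\le\frac{-(1-\rho)^2-2\rho}{1+\rho^2}=-1.
\]
Together,
\[
\E[P_{k+1}\mid\F_k]\le P_k\Big(1-\frac\gamma n\big[1-2\gamma-(1+\sqrt2)\xi_{k+1}\big]\Big).
\]
The first claim follows from $1+t\le e^t$ and Ville's inequality. For the second, iterate conditionally on $\F_0$ and then average over the independent indicators.
\end{proof}

\subsubsection{One-Step Bounds and Convergence}

We now analyze Algorithm~\ref{alg:two}. The next three lemmas are deterministic and hold for any corruption. The first describes how $P$ changes.

\begin{lem}\label{lem:moves}
For a state $(x,z,s)$, put $e=(x-x^*)/s$, $p=(x^*-z)/s$ and $u=e+p$. Each of the following moves multiplies $P_{z,s}(x^*)$ by $(1-\chi)e^{-h}+\chi e^h$:
\begin{enumerate}
\item[(a)] the anchor update, with $\chi=\dfrac{\|e\|^2}{(1+\|u\|^2)(1+\|p\|^2)}\le\min\{1,\|e\|^2\}$;
\item[(b)] the replacement of $s$ by $e^hs$, with $\chi=1/(1+\|p\|^2)$.
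\end{enumerate}
\end{lem}

\begin{proof}
Part (b) is immediate. For (a), let $(z',s')$ be the new anchor and scale. We claim that
\[
P_{z',s'}(y)=e^{-h}P_{z,s}(y)+2\sinh h\,\frac{\|y-x\|^2}{P_{z,s}(x)}.
\]
Both sides are quadratic in $y$ with leading term $\lambda\|y\|^2/s$. At $y=x$ both have gradient $2e^{-h}u$. Since $\lambda=(e^h+e^{-h}\|u\|^2)/(1+\|u\|^2)$, both have the value $e^{-h}s(1+\|u\|^2)$ there. This proves the claim, and we take $y=x^*$. The bound $\chi\le1$ follows from $\|e\|\le\|u\|+\|p\|$ and the Cauchy--Schwarz inequality.
\end{proof}

Set $\kappa=\eps^5$ and $N(e)=\sqrt{\|e\|^2+\kappa^2}$. Our potential is
\[
V=\log P_{z,s}(x^*)+\eps^2W,\qquad W=N(e)-\|p\|.
\]
The first term measures the progress of the anchor, and the second that of the search point. Since $\|u\|\le1/\eps$, we have $-1/\eps\le W\le1/\eps+\kappa$. Initially $W\le\kappa$, so
\begin{equation}\label{eq:err}
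\|z_k-x^*\|\le\tfrac12e^{V_k+\eps}\le0.6\,P_0\,e^{V_k-V_0}.
\end{equation}
The bounds on $W$ and the inequality $N(\lambda e)\le\lambda N(e)+\kappa(1-\lambda)_+$ also give
\begin{equation}\label{eq:scale}
N(\lambda e)-\lambda\|p\|\le W+(1/\eps+\kappa)|\lambda-1|\qquad(\lambda>0).
\end{equation}

Fix one iteration. Sums over $j$ run over its batch, and primes denote values after it. Put
\[
N=N(e),\qquad v=e/N,\qquad w=\eps u,\qquad\zeta_j=\ip{g_j}{v},\qquad J=\sum_j\xi_j.
\]
Then $\|w\|\le1$ and $\|v\|^2=1-\kappa^2/N^2$. An uncorrupted measurement has $r_j=N\zeta_j$. Call $j$ \emph{atypical} if $(\zeta_j,\|v\|)$ belongs to
\[
\mathcal A=\{(\zeta,\nu):|\zeta|\ge1/\eps\}\cup\{(\zeta,\nu):|\zeta|\le3\eps/2,\ \nu\ge0.9\},
\]
and let $B$ be the number of atypical indices. Finally, let
\[
S=\frac1\mu\sum_j(2\xi_j-1)\big(|\zeta_j|-\mu\|v\|\big).
\]

\begin{lem}[Anchor update]\label{lem:anchor}
An anchor update satisfies $(V'-V)/\delta\le2J-D+2B+2\eps D$.
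\end{lem}

\begin{proof}
We have $e'=\lambda e$ and $p'=\lambda p-(\lambda-e^{-h})u$. Here $e^{-h}\le\lambda\le e^h$ and $(\lambda-e^{-h})\|u\|\le\sinh h$. By \eqref{eq:scale}, $W'-W\le(1/\eps+\kappa+1)(e^h-1)$. Since $h\le\delta D\le\eps^8$, Lemmas~\ref{lem:moves}(a) and~\ref{lem:std}(c) yield
\[
(V'-V)/\delta\le H(2\chi-1)+1.2\,\eps D,\qquad\chi\le\min\{1,N^2\}.
\]
It remains to show that $H(2\chi-1)\le2J-D+2B+2\eps^4D$.

\emph{Case I: $N\le\eps^2$.} Every uncorrupted typical index has $|r_j|\le\eps$. Hence $H\ge D-2J-2B$, while $2\chi H\le2\eps^4D$.

\emph{Case II: $\eps^2<N\le1/\sqrt2$.} Now $\|v\|\ge0.9$, so every uncorrupted index with $|r_j|\le\eps^3$ is atypical. The median test gives $J+B\ge D/2$. As $\chi\le1/2$, we get $H(2\chi-1)\le0\le2J-D+2B$.

\emph{Case III: $N>1/\sqrt2$.} Again $\|v\|\ge0.9$. Every uncorrupted index with $|r_j|\le\eps$ has $|\zeta_j|\le\sqrt2\,\eps$ and is atypical. Hence $H(2\chi-1)\le H\le2J-D+2B$.
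\end{proof}

\begin{lem}[Search update]\label{lem:search}
A search update satisfies
\[
(V'-V)/\delta\le2J-D+S+2B+\eps D+2\eps\sum_j|\ip{g_j}{w}|.
\]
\end{lem}

\begin{proof}
\emph{The sign step.} This step adds $\Delta=-\frac\eta n\sum_j\sign(r_j)g_j$ to $e$ and to $u$, and $\|\Delta\|\le\eta D/\sqrt n$. Concavity of the square root gives $N(e+\Delta)\le N+\ip v\Delta+\|\Delta\|^2/(2\kappa)$. We have $-\sign(r_j)\zeta_j\le(2\xi_j-1)|\zeta_j|$, $\eps^2\eta/n=\delta/\mu$ and $\eta D/\kappa\le\eps$. So this step increases $V/\delta$ by at most
\[
\frac1\mu\sum_j(2\xi_j-1)|\zeta_j|+\frac{\eps D}{2\mu}=2J-D+S+(1-\|v\|)(D-2J)+\frac{\eps D}{2\mu}.
\]
If $N\ge\eps^4$, then $1-\|v\|\le\kappa^2/N^2\le\eps^2$. If $N<\eps^4$, every uncorrupted typical index has $|r_j|\le\eps^3$, and failure of the median test gives $D-2J<2B$. In both cases $(1-\|v\|)(D-2J)\le2B+\eps^2D$.

\emph{Projection and rescaling.} We show that these two steps nearly cancel. Assume $\ell>0$, since otherwise they do nothing. Put $h=\eps^2\ell\le\eps^8$ and $\chi=1/(1+\|p\|^2)$, and let $\hat u$ be the unit vector along $u+\Delta$. The projection replaces $e+\Delta$ by $\bar e=e+\Delta-\ell\hat u=\hat u/\eps-p$. By convexity,
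\[
N(\bar e)-N(e+\Delta)\le-\ell\,\ip{\hat u}{\bar e}/N(\bar e)=-\ell\cos\vartheta,
\]
where $\vartheta$ is the angle in $\R^{n+1}$ between $(\hat u/\eps,0)$ and $(\hat u/\eps,0)-(p,\kappa)$. If $\eps\|(p,\kappa)\|<1$, this angle is acute and its sine is at most $\eps\|(p,\kappa)\|$. Thus in all cases
\[
\cos\vartheta\ge1-2\min\{1,\eps^2(\|p\|^2+\kappa^2)\}\ge2\chi-1-2\eps^2.
\]
The last inequality is clear if $\chi<\eps^2$, and otherwise follows from $\eps^2\|p\|^2\le\chi\|p\|^2=1-\chi$. The projection therefore increases $V$ by at most $-h(2\chi-1)+2\eps^2h$.

By Lemmas~\ref{lem:moves}(b) and~\ref{lem:std}(c) and by \eqref{eq:scale}, the rescaling increases $V$ by at most $h(2\chi-1)+h^2/2+(\eps+\eps^7)h$. The sum of the two changes is at most $1.25\,\eps h$. Also, $\ell\le\frac\eps2(\|u+\Delta\|^2-\|u\|^2)$, so
\begin{equation}\label{eq:ell}
\ell\le\frac\eta n\Big(\sum_j|\ip{g_j}{w}|+\frac{\eps^7D}{2}\Big).
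\end{equation}
Hence $1.25\,\eps h/\delta\le2\eps\sum_j|\ip{g_j}{w}|+\eps^8D$. The lemma follows because $\eps/(2\mu)+\eps^2+\eps^8\le\eps$.
\end{proof}

By the last two lemmas, every iteration obeys
\begin{equation}\label{eq:step}
\frac{V'-V}{\delta}\le2J-D+U,\qquad U=S_++2B+2\eps\sum_j\big(1+|\ip{g_j}{w}|\big).
\end{equation}
Up to the remainder $U$, each uncorrupted measurement lowers $V$ by $\delta$, and each corrupted one raises it by at most $\delta$.

\begin{thm}\label{thm:half}
Run Algorithm~\ref{alg:two} under row-blind corruption. With probability at least $1-e^{-n}$, for all $T\ge0$ and $m=TD$,
\[
\|z_T-x^*\|\le P_0\exp\big(-\delta\,[(1-11\eps)m-2K_m]\big).
\]
Under Massart noise of rate $\beta$, for all $T\ge0$,
\[
\E\|z_T-x^*\|^2\le P_0^2\exp\big(-2\delta(1-2\beta-12\eps)m\big).
\]
The choice $\eta=\eps^8$ gives $\delta=\mu\eps^{10}/n$.
\end{thm}

\begin{proof}
Condition on $\F_{kD}$, which fixes $v$ and $w$ for the next batch. Each sign $2\xi_j-1$ is determined before $g_j$ is drawn. Applying Lemma~\ref{lem:std}(b) to one row at a time gives $\E e^{\eps S}\le e^{\eps^2D/\mu^2}\le e^{\pi/2}$, and hence $\E e^{\eps S_+}\le1+e^{\pi/2}\le e^2$.

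The indices are atypical independently, each with probability at most $\eps^2+5\eps/3\le2\eps$, by Chebyshev's inequality and Lemma~\ref{lem:std}(a). Using this and Lemma~\ref{lem:std}(b) respectively,
\[
\E e^{2\eps B}\le\exp\big(2\eps D(e^{2\eps}-1)\big)\le e^{4.5},\qquad
\E\exp\Big(2\eps^2\sum_j(1+|\ip{g_j}{w}|)\Big)\le e^{4+4\eps^2}\le e^{4.5}.
\]
H\"older's inequality gives $\E e^{\eps U/3}\le e^{11/3}$. By Jensen's inequality and $\eps^2D=1$, we get $\E e^{\theta U}\le e^{11\theta\eps D}$ for $0<\theta\le\eps/3$. In view of \eqref{eq:step},
\[
\exp\Big(\theta\Big[\frac{V_k-V_0}{\delta}+(1-11\eps)kD-2K_{kD}\Big]\Big)
\]
is a supermartingale with respect to $(\F_{kD})_k$.

Take $\theta=\eps/3$. By Ville's inequality, the bracket stays below $3n/\eps$ with probability at least $1-e^{-n}$. Since $3\delta n/\eps\le3\eps^9$, the first claim follows from \eqref{eq:err}.

Under Massart noise, take $\theta=2\delta$ and condition on $\F_0$. This gives
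\[
\E e^{2(V_T-V_0)}\le e^{-2\delta(1-11\eps)m}\,\E e^{4\delta K_m}\le e^{-2\delta(1-11\eps-2\beta-\delta)m},
\]
where the last step is Hoeffding's lemma. Now use \eqref{eq:err} and $\delta\le\eps$.
\end{proof}

\begin{remark}[The level $1/2$ is optimal]
Suppose that the odd measurements agree with one vector and the even measurements with another. Either vector could be $x^*$, with a row-blind adversary corrupting half of the stream. The same familiar argument applies to Massart noise of rate $1/2$.
\end{remark}

\begin{remark}[The initial scale]
If $s_0$ differs from $\|x_0-x^*\|$ by a factor $\rho$, then $P_0=(\rho+1/\rho)\|x_0-x^*\|$. A poor guess therefore costs a number of iterations logarithmic in $\rho+1/\rho$. Under Massart noise with $\beta\le1/2-2\eps$, one can take $s_0$ to be $\sqrt n$ times the median of $D_0$ initial absolute residuals. For $x_0\ne x^*$, Lemma~\ref{lem:std}(a) and the Chebyshev and Hoeffding inequalities then give $P_0\le2\|x_0-x^*\|/\eps$ with probability at least $1-2e^{-2\eps^2D_0}$.
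\end{remark}

\subsection{Fully Adversarial Corruption Model}

\subsubsection{Convergence}

A full adversary has two further advantages. It can corrupt the most informative rows, which lowers the threshold to $\beta_n$. It can also steer the iterate so that it correlates with future rows, which rules out the martingale argument. We show that steering gains little, because the vector $v$ moves slowly and each iteration has only finitely many outcomes.

\begin{thm}\label{thm:full}
There is an absolute constant $C$ with the following property. Fix $x^*$, $x_0$ and $s_0$, and run Algorithm~\ref{alg:two} with $\eta\le\eps^{12}$. With probability at least $1-4e^{-n}$ over the rows, simultaneously for all corruptions and all $T\ge0$,
\[
\|z_T-x^*\|\le CP_0\exp\big(-\Lambda\delta\,[(\beta_n-C\eps)m-K_m]\big),\qquad m=TD.
\]
In particular, for every $\beta<\beta_\infty$ there are $\eps,\eta,c>0$, depending only on $\beta$, for which the error is at most $CP_0e^{-cm/n}$ whenever $K_m\le\beta m$.
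\end{thm}

\begin{proof}
A subscript $k$ refers to the state after $k$ iterations. Inside a sum over $k$, the index $j$ runs over the batch read from that state.

\emph{Step 1: removing the corruption pattern from the remainder.} For $\|q\|\le1$, define
\begin{gather*}
\varphi(g,q)=\big||\ip gq|-t_n\|q\|\big|-t_n\|q\|(1-2\beta_n),\qquad
\psi(g,q)=\Big(1-\frac1\eps\operatorname{dist}\big((\ip gq,\|q\|),\mathcal A\big)\Big)_+,\\
\Gamma_k(q)=\frac1\mu\Big(\sum_j\varphi(g_j,q)\Big)_++2\sum_j\psi(g_j,q).
\end{gather*}
Lemma~\ref{lem:tn} gives $2J-D\le\Lambda(J-\beta_nD)$. For $\xi\in\{0,1\}$ and $t\ge0$ we have $(2\xi-1)|\zeta|\le2t\xi+\big||\zeta|-t\big|-t$. Taking $t=t_n\|v\|$, we obtain
\[
2J-D+S=(1-\|v\|)(2J-D)+\frac1\mu\sum_j(2\xi_j-1)|\zeta_j|\le\Lambda(J-\beta_nD)+\frac1\mu\sum_j\varphi(g_j,v).
\]
Also $B\le\sum_j\psi(g_j,v)$. Summing \eqref{eq:step} therefore gives
\begin{equation}\label{eq:sum}
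\frac{V_T-V_0}{\delta}\le\Lambda(K_m-\beta_nm)+\sum_{k<T}\Gamma_k(v_k)+2\eps\sum_{k<T}\sum_j\big(1+|\ip{g_j}{w_k}|\big).
\end{equation}
From the definitions and $t_n\le\pi$,
\begin{equation}\label{eq:lip}
|\Gamma_k(v)-\Gamma_k(q)|\le\frac C\eps\sum_j\big(|\ip{g_j}{v-q}|+\|v-q\|\big).
\end{equation}
For fixed $q$, the function $\varphi(\cdot,q)$ is $1$-Lipschitz and has mean zero by Lemma~\ref{lem:tn}. Moreover, $0\le\psi\le1$ and $\Prob(\psi(g_j,q)>0)\le(1/\eps-\eps)^{-2}+2.5\eps/0.8\le4\eps$. As in the proof of Theorem~\ref{thm:half}, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mgf}
\E e^{\eps\Gamma_k(q)/2}\le\Big((1+e^{\pi/2})\exp\big(4\eps D(e^{2\eps}-1)\big)\Big)^{1/2}\le e^6.
\end{equation}

\emph{Step 2: directions that are constant on long blocks.} Divide the iterations into consecutive blocks of length $L=2n/\eps$. Fix an $\eps^2$-net $\mathcal N$ of $S^n\subset\R^{n+1}$ with $|\mathcal N|\le(3/\eps^2)^{n+1}\le e^L$. For $\tilde q\in\mathcal N$, let $q$ denote its first $n$ coordinates. At most $e^{T+L}$ sequences $(\tilde q_k)_{k<T}$ in $\mathcal N$ are constant on blocks. For each of them, \eqref{eq:mgf} and independence of the batches show that $\frac\eps2\sum_{k<T}\Gamma_k(q_k)>8T+2L$ with probability at most $e^{-2T-2L}$. By a union bound, with probability at least $1-e^{-n}$,
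\begin{equation}\label{eq:net}
\sum_{k<T}\Gamma_k(q_k)\le16\,\eps D(T+L)\qquad\text{for all $T$ and all such sequences.}
\end{equation}

\emph{Step 3: a crude bound along all trajectories.} The \emph{decision} of an iteration is the integer $H$ in an anchor update, or the vector of signs in a search update. There are at most $D+1+2^D\le4^D$ decisions. If we prescribe all decisions in advance, the state after $k$ iterations becomes a function of the first $kD$ rows.

Fix a rule that assigns to the states at times $0,\dots,k$ a vector $y_k$ with $\|y_k\|\le1$. For prescribed decisions, successive conditioning and Lemma~\ref{lem:std}(a) give
\[
\Prob\Big(\sum_{k<T}\sum_j\ip{g_j}{y_k}^2>12DT+4n\Big)\le2^{DT/2}e^{-3DT-n}.
\]
Sum this over the at most $4^{DT}$ decision sequences and over $T\ge1$, noting that $4\sqrt2\,e^{-3}<1/2$. With probability at least $1-e^{-n}$,
\begin{equation}\label{eq:words}
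\sum_{k<T}\sum_j\ip{g_j}{y_k}^2\le12D(T+L)\qquad\text{for all $T$ and all corruptions.}
\end{equation}
We use three rules: $w_k$, and the vectors $w_k'$ and $w_k''$ defined below. For the rest of the proof, assume \eqref{eq:net} and these three instances of \eqref{eq:words}.

\emph{Step 4: the direction moves slowly.} Let $\tilde q_k$ be a point of $\mathcal N$ nearest to the value of $(e,\kappa)/N(e)$ at the start of the block containing $k$, with ties broken by a fixed order. Put
\[
f_k(e)=\Big\|\frac{(e,\kappa)}{N(e)}-\tilde q_k\Big\|^2=2-\frac{2\ip{(e,\kappa)}{\tilde q_k}}{N(e)}.
\]
Differentiation gives $\|\nabla f_k(e)\|\le2/N(e)\le2/\kappa$ and $\|\nabla^2f_k(e)\|\le C/\kappa^2$. In particular, $|f_k(\lambda e)-f_k(e)|\le2|\log\lambda|$. Let $w_k'=\frac\kappa2\nabla f_k(e_k)$.

An anchor update multiplies $e_k$ by $\lambda$, where $|\log\lambda|\le\delta D$. A search update adds $\Delta$, then adds a vector of length $\ell$, and then multiplies by $\exp(-\eps^2\ell)$. We apply Taylor's theorem to the first addition and use \eqref{eq:ell} and $\eta D/\kappa\le1$. In both cases,
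\[
f_k(e_{k+1})-f_k(e_k)\le\frac{C\eta}{\kappa n}\sum_j\big(1+|\ip{g_j}{w_k}|+|\ip{g_j}{w_k'}|\big).
\]
At the start of a block $f_k(e_k)\le\eps^4$, and each increment affects at most $L$ later terms of its block. Hence, by \eqref{eq:words},
\begin{equation}\label{eq:slow}
\sum_{k<T}\|v_k-q_k\|^2\le\sum_{k<T}f_k(e_k)\le\eps^4T+\frac{CL\eta D}{\kappa n}(T+L)\le C\eps^4(T+L).
\end{equation}
The last step uses $L\eta D/(\kappa n)=2\eta\eps^{-8}\le2\eps^4$.

\emph{Step 5: conclusion.} Let $w_k''$ be the unit vector along $v_k-q_k$, or zero if $v_k=q_k$. By \eqref{eq:lip}, the Cauchy--Schwarz inequality, \eqref{eq:words} and \eqref{eq:slow},
\[
\sum_{k<T}|\Gamma_k(v_k)-\Gamma_k(q_k)|\le\frac C\eps\Big(D\sum_{k<T}\|v_k-q_k\|^2\Big)^{1/2}\Big(\sum_{k<T}\sum_j\big(1+\ip{g_j}{w_k''}^2\big)\Big)^{1/2}\le C\eps D(T+L).
\]
Inserting this, \eqref{eq:net} and \eqref{eq:words} into \eqref{eq:sum} gives
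\[
V_T-V_0\le\Lambda\delta(K_m-\beta_nm)+C\delta\eps m+C\delta\eps DL.
\]
Since $\delta\eps DL=2\mu\eta\le1$ and $\Lambda\ge2$, the bound follows from \eqref{eq:err}. The last assertion uses $\beta_n\ge\beta_\infty$.
\end{proof}

\subsubsection{Maximum Tolerable Corruption Level}

We now show that $\beta_\infty$ is the limit for methods of Kaczmarz type.

\begin{definition}
A \emph{row-action method with $M$ registers} stores $M$ vectors in $\R^n$, initially zero. At step $i$ it is told $b_i$ and the inner products of $a_i$ with its registers. It then replaces each register by a linear combination of the registers and $a_i$. The coefficients are arbitrary measurable functions of all numbers it has been told so far.
\end{definition}

Such a method can compute the Gram matrix of its registers. When started from zero, streaming QRK with any $D$, QuantileSGD, SGD-exp and both of our algorithms belong to this class with $M\le3$.

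\begin{thm}\label{thm:lower}
For every $\beta\in(\beta_\infty,1)$ there are $c>0$ and $n_0$ such that the following holds. Let $n\ge n_0$ and $x^*\ne0$, and consider a row-action method with $M\le cn$ registers. There is a randomized adversary, which sees the current row but no future rows, such that for every $m\le e^{cn}$, with probability at least $1-e^{-cn}-e^{-cm}$, we have $K_m\le\beta m$ and the span of the registers after step $m$ is at distance at least $\|x^*\|/2$ from $x^*$.
\end{thm}

The adversary reports values with a fixed distribution. It also arranges that, given the report, the new direction supplied by the row has zero mean correlation with $x^*$.

\begin{proof}
Assume $\|x^*\|=1$. Fix $t\in(0,t_\infty)$ with $\Prob(|G|>t)<\beta$. Below, $\rho\in(0,1/2]$ is small, $c\le\rho^4$ is smaller still, and $n_0$ is large, all depending only on $\beta$.

\emph{Step 1: coordinates.} Let the $d\le M$ columns of $U_i$ be the Gram--Schmidt basis of the registers after step $i$, and put $y_i=U_i^\top x^*$. Write the next row as
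\[
a=U_iU_i^\top a+\sqrt{1-\|U_i^\top a\|^2}\;\nu.
\]
Given the past and $U_i^\top a$, the vector $\nu$ is uniform on the unit sphere orthogonal to the registers. Thus $X_{i+1}:=\ip{\nu}{x^*}=Y\sqrt{(1-\|y_i\|^2)/(n-d)}$, where $Y$ has the law of $Z$ in dimension $n-d$. The true value satisfies $\sqrt n\ip{a}{x^*}=A+\Sigma Y$, where
\[
A=\sqrt n\,\ip{U_i^\top a}{y_i},\qquad\Sigma=\Big(\frac{n}{n-d}\big(1-\|U_i^\top a\|^2\big)\big(1-\|y_i\|^2\big)\Big)^{1/2}.
\]
Call the step \emph{regular} if $|A|\le\rho$ and $|\Sigma-1|\le\rho$.

\emph{Step 2: the adversary.} Condition on the past and on $U_i^\top a$. Let $f$ be the density of $Y$, and put $\alpha=\Prob(|Y|>t)$, $I_-=\E[|Y|\mathbf 1_{|Y|\le t}]$ and $I_+=\E[|Y|\mathbf 1_{|Y|>t}]$. Since $t<t_\infty$, the ratio $I_-/I_+$ converges to a limit below $1$ as $n-d\to\infty$. In a regular step the adversary proceeds as follows.
\begin{enumerate}
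\item[(i)] If $|Y|\le t$, it reports the true value.
\item[(ii)] If $|Y|>t$, then with probability $I_-/I_+$ it reports $\sqrt n\,b=A+\Sigma Y'$. Here $Y'$ has the sign opposite to $Y$, and $|Y'|$ is drawn independently with density proportional to $yf(y)$ on $[0,t]$.
\item[(iii)] Otherwise it reports an independent filler value, specified next.
\end{enumerate}
Cases (i) and (ii) give $(\sqrt n\,b-A)/\Sigma$ the sub-probability density
\[
\varpi(y)=f(y)\big(1+\alpha|y|/I_+\big)\mathbf 1_{|y|\le t},
\]
of mass $1-\alpha(1-I_-/I_+)$. Consider the supremum of $\Sigma^{-1}\varpi((\,\cdot-A)/\Sigma)$ over regular $(A,\Sigma)$ and over dimensions at least $n_0/2$. It is bounded and has bounded support. As $\rho\to0$ and $n_0\to\infty$, it converges away from $\pm t$ to the Gaussian version of $\varpi$, whose mass is below $1$. For suitable $\rho$ and $n_0$ it is therefore dominated by a fixed probability density $\pi_0$. The filler is drawn from the normalized difference $\pi_0-\Sigma^{-1}\varpi((\,\cdot-A)/\Sigma)$. In an irregular step, $\sqrt n\,b$ is drawn independently from $\pi_0$. In every step, then, $\sqrt n\,b$ has conditional density $\pi_0$.

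We claim that $\E[Y\mid b]=0$. This is clear in an irregular step. In a regular step, at the standardized report $y\in[-t,t]$, case (i) contributes $yf(y)$ to the first moment of $Y$. Case (ii) contributes
\[
-\sign(y)\,\frac{I_-}{I_+}\cdot\frac{I_+}{2}\cdot\frac{|y|f(y)}{I_-/2}=-yf(y).
\]
Case (iii) contributes zero at every report, by symmetry. This proves the claim.

Given $b$, the law of $Y$ is a mixture of laws supported in $[-t,t]$ and of the laws of $Y$ conditioned on $Y>t$ or on $Y<-t$. Hence $\E[e^{Y^2/4}\mid b]\le e^{t^2/4}+\sqrt2/\alpha$. A centered variable with this property is sub-Gaussian, and $n-d\ge n/2$. So for some $C_\beta$ depending only on $\beta$,
\begin{equation}\label{eq:subg}
\E\big[e^{\theta X_{i+1}}\mid\text{past},\,U_i^\top a,\,b\big]\le e^{C_\beta\theta^2/n}\qquad(\theta\in\R).
\end{equation}

\emph{Step 3: the registers stay nearly orthogonal to $x^*$.} Call $O_{i+1}=(U_i^\top a,b)$ the observation at step $i+1$. By induction, the observations determine everything the method is told. They also determine the coordinates of $U_{i+1}$ in the orthonormal system $(U_i,\nu)$. Consequently $y_i=B_i(X_1,\dots,X_i)^\top$ for a matrix $B_i$ of operator norm at most $1$ that is determined by $O_1,\dots,O_i$.

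Given the entire past, the law of $O_{i+1}$ depends only on $d$, which is a function of the earlier observations. Future observations are thus conditionally independent of the past given the past observations. It follows that \eqref{eq:subg} remains true if we also condition on all observations. Under this conditioning $B_i$ is fixed, and $\E e^{\theta\ip{q}{y_i}}\le e^{C_\beta\theta^2/n}$ for each unit vector $q$. A $1/2$-net with at most $5^M$ points gives
\[
\Prob(\|y_i\|>\rho^2)\le5^M\exp\big(-n\rho^4/(16C_\beta)\big).
\]
For small $c$, with probability at least $1-e^{-cn}$ we have $\|y_i\|\le\rho^2$ for all $i\le e^{cn}$. The distance from $x^*$ to the span is then at least $\sqrt{1-\rho^4}\ge1/2$.

\emph{Step 4: the budget.} Given the past, $\E A^2=\|y_i\|^2$ and $\E\|U_i^\top a\|^2\le\rho^4$. If $\|y_i\|\le\rho^2$, Markov's inequality shows that the next step is irregular with probability at most $2\rho^2$. It is therefore corrupted with probability at most $\alpha+2\rho^2$. For small $\rho$ and large $n_0$, this is at most a constant $\beta'<\beta$. By the Azuma--Hoeffding inequality, more than $\beta m$ such steps are corrupted with probability at most $e^{-cm}$. Combining this with Step 3 proves the theorem.
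\end{proof}

\section{Numerical Results}\label{sec:num}

This section evaluates the constants in the theorems. We report no simulations.

\paragraph{Algorithm~\ref{alg:one}.} At level $\beta$, the best parameter in Theorem~\ref{thm:simple} is $\gamma=\min\{1/5,\,(1-(1+\sqrt2)\beta)/4\}$. The error bound after $m$ measurements is then proportional to $e^{-cm/n}$, with the following values of $c$, rounded down. They are valid for every $n\ge2$.
\begin{center}
\begin{tabular}{c|cccc}
$\beta$&$0.01$&$0.069$&$0.2$&$0.35$\\\hline
$c$&$0.115$&$0.086$&$0.033$&$0.003$
\end{tabular}
\end{center}
The example in \cite{BCCMNW} has $\beta=0.01$, $q=0.75$ and $T=20000$, and requires $D\ge25$. In the normal approximation used there, the contraction constant for the squared error is at most $\E[G^2\mathbf 1_{|G|\le1.151}]<0.28$ per iteration. Each iteration reads at least $26$ measurements, so the corresponding value of $c$ is below $0.0054$.

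\paragraph{Algorithm~\ref{alg:two}.} For row-blind corruption at level $\beta<1/2$, take the largest admissible $\eps\le(1-2\beta)/24$ and $\eta=\eps^8$. Then $D=O((1-2\beta)^{-2})$, and the exponent per measurement is of order $(1-2\beta)^{11}/n$. Against the full adversary, Theorem~\ref{thm:full} gives an exponent of order $(\beta_n-\beta)^{15}/n$. The implied constants are very small in both cases. The thresholds are $\beta_2=1/3$, $\beta_3=1-1/\sqrt2\approx0.293$, and $\beta_n\to\beta_\infty\approx0.239$.

\section{Conclusion}\label{sec:concl}

With a running scale, a streaming quantile method converges linearly for all time with a constant subsample size, wherever the corruptions are placed. The tolerable level is $1/2$ when the adversary selects measurements without seeing their rows. When it sees them, the level in high dimension is $0.239\ldots$ for row-action methods that store $o(n)$ vectors.

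Three questions remain. We do not know the best rate as $\beta$ approaches either threshold, and we do not expect our exponents $11$ and $15$ to be sharp. Theorem~\ref{thm:lower} does not cover low-memory algorithms outside the row-action class. Finally, our thresholds rely on rotation invariance, and their analogues for other row distributions are not determined here.

\end{document}
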